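# Polynomial-Time Distributionally Robust Learning under χ²-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the running time of agnostic distributionally robust learning over a χ²-ball, with Gaussian inputs and arbitrary labels. Classical agnostic learning admits no polynomial-time statistical query algorithm in this setting, even for halfspaces. We show that every positive radius removes this barrier for broad classes, provided that the learner may output a randomized classifier. In time polynomial in the dimension and in $1/\varepsilon$, our algorithms match, up to $\varepsilon$, the best robust risk among well-conditioned polynomial threshold functions of any fixed degree. They do the same among the rotations of any fixed low-dimensional set of finite perimeter. For low-dimensional classes we also give a necessary and sufficient condition for efficient learnability by statistical queries. For small radii, both the randomization and the positivity of the radius are necessary.

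**Keywords:** distributional robustness, agnostic learning, computational complexity, χ²-divergence

## 1. Introduction

A classifier is often deployed on a population whose subgroups occur in different proportions than in its training data. Distributionally robust learning guards against such shifts by minimizing the worst error over a ball around the training distribution (Duchi and Namkoong, 2021).

Let $P$ be a distribution on $\mathbb R^d\times\{0,1\}$. A *randomized classifier* $f:\mathbb R^d\to[0,1]$ predicts 1 with probability $f(x)$. Its error under $Q$ is $\mathrm{er}(f;Q)=\mathbb E_Q|f(x)-y|$, and its robust risk at radius $\rho$ is

$$R(f;P)=\sup\Big\{\mathrm{er}(f;Q):\ Q\ll P,\ \tfrac12\mathbb E_P\big(\tfrac{dQ}{dP}-1\big)^2\le\rho\Big\}.$$

The shift may depend on $f$, but not on the coins used at prediction time.

Zhou and Liu (2023) related learnability under this risk to the VC dimension. They also suggested, in their Remark 10, that a large radius might make learning easier, because the benchmark grows with the radius. The known results for deterministic classifiers point the other way. Their robust risk is a nondecreasing function of their error (Hu et al., 2018), and their sample complexity never falls below the classical order (Aigner-Horev et al., 2026).

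The same relation passes the computational difficulty of agnostic learning on to the robust problem. Under Gaussian inputs, polynomial regression takes time $d^{\mathrm{poly}(1/\varepsilon)}$ for halfspaces (Kalai et al., 2008), and it is essentially optimal among statistical query (SQ) algorithms (Diakonikolas et al., 2021). This raises the following question:

> *Can distributional robustness make an intractable agnostic learning problem tractable, and for which hypothesis classes?*

We show that it can. Our contributions, all for Gaussian inputs, are as follows.

- For every $\rho>0$, well-conditioned polynomial threshold functions of fixed degree are robustly learnable in polynomial time. In high dimension, a small random perturbation makes any polynomial well-conditioned.
- For classes that depend on a few unknown directions, a single quantity, the *relative degree*, determines whether efficient SQ learning is possible. It is finite for the rotations of every fixed set of finite Gaussian perimeter.
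- For these classes, no efficient SQ learner exists if $\rho=0$, or if $\rho\le1/6$ and the output must be deterministic.

In §2 we give definitions. The results are stated in §3 and §4, and their proofs are outlined in §5. We prove the lower bound in §6 and discuss earlier work in §7. The remaining proofs are in the appendices.

## 2. Problem Setup

Throughout, $d\ge2$ and the $x$-marginal of $P$ is $N(0,I_d)$. The labels are arbitrary, and the shifted distributions $Q$ need not be Gaussian. Norms and inner products of functions refer to the Gaussian measure. Running time counts arithmetic operations and Gaussian draws.

**Definition 1 (Efficient Distributionally Robust Learnability)** *An algorithm learns a class $\mathcal H$ of Boolean functions at radius $\rho$ if, for all $\varepsilon,\delta\in(0,1)$ and all $P$, it returns with probability at least $1-\delta$ a randomized classifier $f$ with*

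$$R(f;P)\le\inf_{h\in\mathcal H}R(h;P)+\varepsilon .$$

*It is efficient if its running time, and the time to evaluate $f$, are polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Definition 2 (SQ Algorithm)** *An SQ algorithm accesses $P$ only by submitting functions $\phi(x,y)\in[0,1]$ and receiving $\mathbb E_P\phi$ up to a tolerance $\tau$. Each query is charged time $1/\tau$.*

All our learners are SQ algorithms. By Hoeffding's inequality, they can be run on i.i.d. samples with polynomial overhead. Define

$$\gamma=\sqrt{\frac{2\rho}{1+2\rho}},\qquad \Delta=\frac{\varepsilon^2}{1+2\rho},\qquad L(f)=\mathrm{er}(f;P)-\gamma\,\mathbb E[f(1-f)].$$

Let $\Lambda(p)=p+\sqrt{2\rho p(1-p)}$ for $p\le1/(1+2\rho)$, and $\Lambda(p)=1$ otherwise.

**Proposition 3** *Every randomized classifier satisfies $R(f;P)\le\Lambda(L(f))$. Equality holds if $f$ is Boolean.*

The Boolean case is known (see Aigner-Horev et al., 2026). The proof is in §A.1. The function $\Lambda$ is concave and nondecreasing, with $\Lambda(p)\le\sqrt{(1+2\rho)p}$. Hence $\Lambda(p+\Delta)\le\Lambda(p)+\varepsilon$, and it suffices to find $f$ with

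$$L(f)\le\inf_{h\in\mathcal H}\mathrm{er}(h;P)+\Delta. \tag{1}$$

## 3. Polynomial Threshold Case

Let $\mathcal P_m$ be the polynomials of degree at most $m$ on $\mathbb R^d$, and write $h_q=\mathbb 1[q>0]$.

**Definition 4 (Well-Conditioned Polynomial)** *A polynomial $q\in\mathcal P_m$ with $\|q\|_2=1$ is $\kappa$-well-conditioned if*

- *(C1) $\mathbb E\big[(q^2+|\nabla q|^2)^{-4}\big]\le\kappa$, and*
- *(C2) $\|q'-q\|_2\le\kappa\,\mathbb P[h_{q'}\ne h_q]$ for every $q'\in\mathcal P_m$ with $\|q'\|_2=1$.*

*The class of the corresponding classifiers $h_q$ is denoted by $\mathcal H_{m,\kappa}$.*

Condition (C1) limits the singularities of the decision boundary. Condition (C2) says that the classifier determines its polynomial stably. These classifiers may depend on all $d$ directions.

**Theorem 5** *For all $m,\kappa\ge1$ and $\zeta>0$ there is a constant $C$ such that, at every radius $\rho>0$, an SQ algorithm learns $\mathcal H_{m,\kappa}$ in time*

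$$d^{\,C(1+1/\rho)^{1+\zeta}}\cdot\mathrm{poly}\big(1/\Delta,\log(1/\delta)\big).$$

The proof is in §A.2. The next result, proved in §B.1, shows that well-conditioning is typical. The *$m$-th chaos* is the span of the Hermite polynomials of total degree exactly $m$.

**Theorem 6** *For all $m\ge1$ and $\sigma,\beta\in(0,1)$ there are $\kappa$ and $d_0$ with the following property. Let $d\ge d_0$, and let $q_0\in\mathcal P_m$ be arbitrary with $\|q_0\|_2\le1$. Draw $\xi\sim N(0,I_d/d)$ and, independently, a uniformly random unit vector $g$ of the $m$-th chaos. With probability at least $1-\beta$, the normalization of $q_0+\sigma(\xi\cdot x+g)$ is $\kappa$-well-conditioned.*

**Remark 7** *The algorithm attains (1) for any $\gamma,\Delta\in(0,1)$, which has two consequences for ordinary learning of $\mathcal H_{m,\kappa}$. First, $L(f)\ge(1-\gamma)\,\mathrm{er}(f;P)$, so we obtain a polynomial-time approximation scheme for agnostic learning. Second, suppose that the labels are those of some $h\in\mathcal H_{m,\kappa}$, flipped with an $x$-dependent probability at most $1/2-\gamma$ (Massart noise). Then $L(f)\ge\mathrm{er}(h;P)+\gamma\|f-h\|_1$, so $h$ is recovered to accuracy $\Delta/\gamma$ in polynomial time.*

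## 4. Multi-Index Case

For a *link* $F:\mathbb R^K\to\{0,1\}$, let

$$\mathcal H_F=\{x\mapsto F(Ux):\ U\in\mathbb R^{K\times d},\ UU^\top=I_K\}.$$

For a family $\mathfrak F$ of links on $\mathbb R^K$, let $\mathcal H_{\mathfrak F}$ be the union of these classes. The *perimeter* of $F$ is the infimum of $\liminf_n\mathbb E|\nabla F_n|$ over smooth $F_n\to F$ in $L^1$.

**Definition 8 (Relative Degree)** *For a symmetric matrix $0\preceq\Sigma\preceq I_K$ and independent $s,t\sim N(0,I_K)$, put $F_\Sigma(s,t)=F((I-\Sigma)^{1/2}s+\Sigma^{1/2}t)$ and*

$$v(\Sigma)=\mathbb E_s\mathrm{Var}_t\,F_\Sigma(s,t),\qquad e_k(\Sigma)=\mathbb E_s\inf_{\deg p\le k}\mathbb E_t|F_\Sigma(s,t)-p(t)|.$$

*The relative degree $\deg_{\gamma,\varepsilon}(F)$ is the least $k$ such that $e_k(\Sigma)\le\gamma v(\Sigma)+\varepsilon$ for all $\Sigma$. For a family of links we take the supremum.*

Here $s$ represents what the learner already knows about the relevant directions. Polynomials need only explain all but a $\gamma$-fraction of the remaining uncertainty.

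**Theorem 9** *Let the links in $\mathfrak F$ have perimeter at most $\Gamma$, where $\Gamma\ge1$. Let $\rho>0$, $c=1/500$ and $k\ge\max\{1,\deg_{c\gamma,c\Delta}(\mathfrak F)\}$. Then an SQ algorithm learns $\mathcal H_{\mathfrak F}$ to accuracy $\varepsilon$ in time*

$$d^{O(k)}\,(2K\Gamma/\Delta)^{O(K^2k^2)}\log(2/\delta).$$

**Theorem 10** *Let $0\le\rho\le1/6$. Consider an SQ algorithm that learns $\mathcal H_F$ to accuracy $\varepsilon$ with probability at least $1/2$. Assume that either*

1. *$\deg_{4\gamma,4\varepsilon}(F)>k$, or*
2. *$\deg_{0,4\varepsilon}(F)>k$ and the output is always Boolean.*

*Then, for all sufficiently large $d$, the algorithm uses a tolerance below $d^{-(k+1)/8}$ or makes $\exp(\Omega(\sqrt d/K^2))$ queries.*

The proofs are in §A.3 and §6. To bound the relative degree, let $\iota(F)$ be the minimum, over unit vectors $u$, of the probability that $F$ changes when the $u$-coordinate of its Gaussian input is resampled.

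**Proposition 11** *If $F$ has perimeter at most $\Gamma$ and $\iota(F)\ge\iota>0$, then $\deg_{\gamma,0}(F)=O\big(K^3\Gamma^2/(\iota\gamma)^2\big)$ for $\gamma\in(0,1)$.*

The proof is in §B.2. The bound does not depend on the accuracy.

**Corollary 12**

*(a) Let $\mathfrak F$ have bounded perimeter. Then $\mathcal H_{\mathfrak F}$ has an efficient SQ learner at every radius $\rho>0$ if and only if $\deg_{\gamma,0}(\mathfrak F)<\infty$ for every $\gamma>0$.*

*(b) For every fixed link $F$ of finite perimeter, $\mathcal H_F$ has an efficient SQ learner at every radius $\rho>0$.*

*(c) Suppose that $\rho=0$, or that $\rho\le1/6$ and the output must be Boolean. Then there is no efficient SQ learner for $\mathcal H_F$ when $F$ is not a.e. constant, nor for $\mathcal H_{m,\kappa}$ when $\kappa$ is large enough in terms of $m$.*

**Proof** (a) Sufficiency is Theorem 9. If the condition fails, then by monotonicity $\deg_{4\gamma,0}(\mathfrak F)=\infty$ for some $\rho\in(0,1/6]$. For each $k$ there are then $F\in\mathfrak F$ and $\varepsilon>0$ with $\deg_{4\gamma,4\varepsilon}(F)>k$, and Theorem 10 applies.

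(b) The minimum defining $\iota(F)$ is attained, by continuity. If it is zero, $F$ ignores a direction, which we delete. Eventually $F$ is constant or Proposition 11 applies.

(c) A nonconstant Boolean function is not a polynomial, so $e_k(I)>0$ for every $k$, and Theorem 10 applies. The end of §B.1 shows that $\mathcal H_{m,\kappa}$ contains such a class $\mathcal H_F$. ∎

**Remark 13** *Some conditioning is necessary in Theorem 5 and Proposition 11. Let $F=\mathbb 1[z^2<a]$ have mass $\mu\le9^{-k}/4$. By Lemma 16(a), every $p$ of degree at most $k$ satisfies*

$$\|F-p\|_1\ge\mu+\|p\|_1-2\sqrt\mu\,\|p\|_2\ge\mu .$$

*Thus the class of all slabs has no efficient SQ learner when $\gamma\le1/8$.*

*The dependence on $\rho$ is also necessary. A halfspace through the origin has $e_k(I)=\Omega(k^{-1/2})$ (Diakonikolas et al., 2021). By Theorem 10, the exponent of $d$ must therefore be $\Omega(1/\rho)$. This matches Theorem 9 with Proposition 11, and nearly matches Theorem 5.*

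## 5. Proof Overviews

**Upper bounds.** The objective $L$ is strongly convex and agrees with the error on Boolean functions. Suppose that we minimize it over a convex set containing an approximation of the best hypothesis $h$ with $L^1$ error $a$. Then the minimizer either already competes with $h$, or lies within squared distance $O(a/\gamma)$ of it. In the second case we have located $h$, although the labels are arbitrary.

We iterate this alternative. Given an estimate of $h$ at scale $\alpha$, we partition the space so that piecewise polynomials approximate $h$ with error much smaller than $\gamma\alpha$. Their degree does not depend on $\alpha$. A failed regression then yields an estimate at scale $\alpha/2$, so $O(\log(1/\Delta))$ rounds suffice.

For polynomial thresholds, the cells are thin shells around the current boundary. An integration by parts transfers polynomial approximations from the Gaussian measure to these shells, with no loss in the dimension or the thickness. For multi-index classes, the cells form a grid in the current subspace.

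**Lower bound.** We start with a classifier under random label noise, at the rate for which uniformly random labels lie on the boundary of the χ²-ball. No classifier then has robust risk below $1/2$. If the relative degree is large, we can plant a better hypothesis without changing any low-degree conditional moment.

## 6. Lower Bound in Multi-Index Case

**Proof of Theorem 10** Let $\beta=\gamma$ in case 1 and $\beta=0$ in case 2, so that $\beta\le1/2$. Choose $\Sigma$ with $e_k(\Sigma)>4\beta v(\Sigma)+4\varepsilon$. By the Hahn–Banach theorem in $L^1$, there is $G(s,t)$ with $|G|\le1$ and $\mathbb E[GF_\Sigma]\ge e_k(\Sigma)$, such that $G(s,\cdot)$ is orthogonal to all polynomials of degree at most $k$ for almost every $s$.

Write $x=(s,x')\in\mathbb R^K\times\mathbb R^{d-K}$, and let $h_0(x)=\mathbb 1[\mathbb E_tF_\Sigma(s,t)\ge1/2]$. For a $K\times(d-K)$ matrix $B$ with orthonormal rows, put $G_B(x)=G(s,Bx')$ and $h_B(x)=F_\Sigma(s,Bx')$. Then $h_B\in\mathcal H_F$. Define

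$$P_0(y=1\mid x)=\tfrac12+\beta\big(h_0(x)-\tfrac12\big),\qquad P_B(y=1\mid x)=P_0(y=1\mid x)+\tfrac14G_B(x).$$

The pair $(s,y)$ has the same law under $P_0$ and $P_B$. Since $\mathbb P[h_B\ne h_0]\le2v(\Sigma)$,

$$\mathrm{er}(h_B;P_B)=\frac{1-\beta}2+\beta\,\mathbb P[h_B\ne h_0]-\frac12\mathbb E[GF_\Sigma]<\frac{1-\beta}2-2\varepsilon. \tag{2}$$

**Claim 1.** *Let $\tau=d^{-(k+1)/8}$. There are $N=\exp(\Omega(\sqrt d/K^2))$ matrices $B$ such that each query $\phi$ has $|\mathbb E_{P_B}\phi-\mathbb E_{P_0}\phi|>\tau$ for at most $\tau^{-2}$ of them.*

For independent uniformly random $B,B'$, each entry of $BB'^\top$ exceeds $u$ in absolute value with probability at most $2e^{-(d-K)u^2/2}$. A union bound with $u=d^{-1/4}/K$ gives $N$ matrices with $\|BB'^\top\|_{\rm op}\le d^{-1/4}$ for all distinct pairs. Since $G(s,\cdot)$ has only Hermite components of degree above $k$, it follows that $|\langle G_B,G_{B'}\rangle|\le\tau^2$.

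Now $\mathbb E_{P_B}\phi-\mathbb E_{P_0}\phi=\langle G_B,D\rangle$, where $D=(\phi(\cdot,1)-\phi(\cdot,0))/4$. If $n$ of these numbers exceed $\tau$ in absolute value, then for suitable signs

$$n\tau\le\tfrac14\Big\|\sum\pm G_B\Big\|_2\le\tfrac14\sqrt{n+n^2\tau^2}.$$

This gives $n\le\tau^{-2}$ and proves the claim.

Suppose that the algorithm makes $T$ queries, all of tolerance at least $\tau$. Fix its coins, answer every query with its $P_0$-expectation, and let $f$ be the output. Put $\omega(x,y)=1/(2P_0(y\mid x))\le2$, and treat $\omega|f-y|/2$ as one more query. For all but $(T+1)\tau^{-2}$ matrices, the answers are valid for $P_B$ and

$$\mathbb E_{P_B}[\omega|f-y|]\ge\mathbb E_{P_0}[\omega|f-y|]-2\tau=\tfrac12-2\tau. \tag{3}$$

**Claim 2.** *If $2\tau\le\varepsilon$ and (3) holds, then $f$ has excess robust risk above $\varepsilon$ under $P_B$.*

The slope of $\Lambda$ is at least 1 on $[0,1/2]$.

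In case 1, $\omega$ depends only on $(s,y)$. Hence $\mathbb E_{P_B}\omega=1$ and $\mathbb E_{P_B}\omega^2=1/(1-\gamma^2)=1+2\rho$, so $\omega P_B$ lies in the ball around $P_B$. Therefore $R(f;P_B)\ge1/2-2\tau$. On the other hand, $\Lambda((1-\gamma)/2)=1/2$, so (2) gives $R(h_B;P_B)<1/2-2\varepsilon$.

In case 2, $\omega=1$, and the claim follows from (2), (3) and the equality in Proposition 3.

Averaging over the coins, a success probability of $1/2$ for every $B$ requires $T+1\ge\tau^2N/2$. ∎

## 7. Discussion

**Comparison with robust learning.** Zhou and Liu (2023) and Aigner-Horev et al. (2026) bound the number of samples for deterministic outputs. We keep their ball and their benchmark, and allow randomized predictions. It is known that randomization can reduce a robust objective (Delage et al., 2019). Bousquet and Zhivotovskiy (2021) showed that a small reward for abstaining gives fast statistical rates. The term $\gamma\mathbb E[f(1-f)]$ plays the role of that reward.

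**Comparison with agnostic learning.** Alternating localization with polynomial regression is the idea behind the approximation scheme of Daniely (2015) for halfspaces. Our hinge-loss step follows Awasthi et al. (2017). Recent polynomial-time learners for richer classes give approximate guarantees on the ordinary error (see Diakonikolas et al., 2026). For polynomial thresholds, Diakonikolas et al. (2024a) obtain error $O(\mathrm{opt}^{1-c})+\varepsilon$ for any $c>0$. They need no conditioning and also allow corrupted inputs. Under conditioning, Remark 7 gives a factor arbitrarily close to 1.

Diakonikolas et al. (2025) introduced iterative subspace approximation, with time $d^{O(k)}2^{\mathrm{poly}(kK\Gamma/\varepsilon)}$ under a condition on conditional moments of degree $k$. Section 6 combines their device of revealing a subspace with the duality argument of Diakonikolas et al. (2021). Our use of smoothed gradients and the Poincaré inequality follows Diakonikolas et al. (2024b).

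**Scope.** The benchmark consists of deterministic hypotheses, and we do not claim to compete with their mixtures. The lower bounds concern SQ algorithms. At a given accuracy, Theorems 9 and 10 differ by a constant factor in $\gamma$ and a squaring of $\varepsilon$. This gap does not affect Corollary 12.

## Appendix A. Proofs of Upper Bounds

### A.1 Reduction and Regression

**Proof of Proposition 3** Let $\ell=|f(x)-y|$ and $p=L(f)$, and note that $\ell(1-\ell)=f(1-f)$. The inequality is immediate if $\rho=0$ or $p\ge1/(1+2\rho)$. If $p=0$, then $\ell=0$ almost surely. In the remaining case set

$$\eta=p-\sqrt{p(1-p)/(2\rho)}<0.$$

By the Cauchy–Schwarz inequality,

$$1-2\eta=(1-2p)+\frac{2\sqrt{p(1-p)}}{\sqrt{2\rho}}\le\frac1\gamma .$$

Therefore

$$\mathbb E_P(\ell-\eta)^2=(1-2\eta)\mathbb E_P\ell-\mathbb E_P[\ell(1-\ell)]+\eta^2\le(1-2\eta)p+\eta^2=\frac{p(1-p)}{\gamma^2}.$$

Every $Q$ in the ball thus satisfies

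$$\mathbb E_Q\ell\le\eta+\sqrt{1+2\rho}\,\sqrt{p(1-p)}/\gamma=\Lambda(p).$$

For Boolean $f$, equality is attained by the density that is constant on the error set and on its complement, and gives the error set mass $\Lambda(p)$. ∎

Given a partition of $\mathbb R^d$ into cells $C_1,\dots,C_N$, call $p=\sum_j\mathbb 1_{C_j}p_j$ *admissible* if each $p_j$ has degree at most $k$ and $\|p_j\|_2\le2\cdot3^k$.

**Lemma 14 (Regression)** *With $\mathrm{poly}(N,d^k,1/\Delta)$ time and cell evaluations, an SQ algorithm finds a randomized classifier $f$ with the following property. Let $h$ be Boolean, and suppose that $\|p-h\|_1\le a+\Delta/8$ for some admissible $p$. Then either $L(f)\le\mathrm{er}(h;P)+\Delta/2$, or*

$$a>\Delta/16\quad\text{and}\quad\|f-h\|_2^2\le4a/\gamma. \tag{4}$$

**Proof** Let $\psi(t)=t^2-t$ on $[0,1]$ and $\psi(t)=\mathrm{dist}(t,[0,1])$ elsewhere. This function is convex and 1-Lipschitz. Write $[t]$ for $t$ clipped to $[0,1]$. For $b\in\{0,1\}$,

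$$\psi\Big(\frac{t+b}2\Big)\le\frac{\psi(t)}2-\frac{([t]-b)^2}4. \tag{5}$$

Indeed, for $b=0$ there is equality when $t\le1$, and $\psi(t)/2-\psi(t/2)$ is nondecreasing for $t\ge1$. The case $b=1$ is symmetric.

The functional $J(u)=\mathbb E_P|u(x)-y|+\gamma\mathbb E\psi(u(x))$ is convex and 2-Lipschitz in $L^1$. Let $\hat p$ minimize it over admissible functions up to $\Delta/16$, and put $f=[\hat p]$. Then $L(f)\le J(\hat p)$. By (5),

$$J(\hat p)-\frac\Delta{16}\le J\Big(\frac{\hat p+p}2\Big)\le\frac{J(\hat p)+\mathrm{er}(h;P)}2-\frac\gamma4\|f-h\|_2^2+\|p-h\|_1 .$$

Hence

$$L(f)-\mathrm{er}(h;P)+\frac\gamma2\|f-h\|_2^2\le2a+\frac{3\Delta}8,$$

which gives the alternative.

We compute $\hat p$ by projected subgradient descent on the coefficients of the $p_j$ in the orthonormal Hermite basis $(H_\nu)$. The coordinates of a subgradient have the form $\mathbb E_P[\lambda(x,y)\mathbb 1_{C_j}H_\nu]$ with $|\lambda|\le2$. By Bessel's inequality, its Euclidean norm is at most 2. Truncating $H_\nu$ at level $T$ changes a coordinate by at most $2/T$. The domain has radius $2\cdot3^k\sqrt N$, so polynomially many queries of inverse polynomial tolerance suffice. ∎

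For the rest of this appendix, fix $h\in\mathcal H$ whose error is within $\Delta/4$ of the infimum. Both algorithms call Lemma 14 once per round. A round *succeeds* if the first alternative holds for $h$. At the end, we estimate $L$ within $\Delta/8$ for every classifier produced and return the best one. If any round succeeds, this gives (1).

Expectations that involve no labels are estimated from simulated Gaussian samples, with total failure probability $\delta$.

### A.2 Proof of Theorem 5

Write $h=h_{q^*}$ with $q^*$ well-conditioned. Constants $C$ depend only on $m$ and $\kappa$.

A round starts with $q\in\mathcal P_m$ and $\alpha\in(0,1]$ such that $q^*=q+\alpha r^*$ and $\|r^*\|_2\le1$. Initially $q=0$ and $\alpha=1$. Put $s=q/\alpha$ and $S_A=\{|s|\le A\}$ for $A\ge1$.

For $r\in\mathcal P_m$ with $\|r\|_2\le1$, let $w=1+r^2+(r^*)^2$. Write $\|u\|_{1,2}=\|u\|_2+\|\nabla u\|_2$. Lemma 17 gives

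$$\mathbb P[|q^*|\le a]\le Ca,\qquad\mathbb E\big[|u|w^2\mathbb 1_{S_A}\big]\le CA\alpha\|u\|_{1,2}, \tag{6}$$

$$\mathbb P\big[x\notin S_A,\ h_{q+\alpha r}\ne h_q\big]\le C\alpha/A. \tag{7}$$

The second bound in (6) holds because $|q^*|\le2A\alpha w$ on $S_A$. On the event in (7) we have $A<|s|\le|r|$, so that $|q^*|\le\alpha w$ and $w\ge A$.

**Claim 1.** *Let $\theta\in(0,1)$, $n\ge2$ and $k\ge C_n\theta^{-2-10/(n-1)}$, where $C_n$ depends on $m,\kappa,n$. There is a partition into $O(\theta^{-2})$ cells, determined by $q$ and $\alpha$, with an admissible $p$ satisfying $\|p-h\|_1\le C\theta\alpha$.*

Take $A=1/\theta$. Divide $[-A,A]$ into at most $3\theta^{-2}$ intervals $I_j$ of length at most $\theta$, and pick $s_j\in I_j$. The cells are the sets $\{s\in I_j\}$, $\{s>A\}$ and $\{s<-A\}$. On the last two we let $p=h_q$, which costs $C\theta\alpha$ by (7) with $r=r^*$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 below $-1$ and 1 above $1$. Put $u_j=\chi((s_j+r^*)/\theta)$. On the $j$-th cell, $u_j=h$ unless $|q^*|\le2\theta\alpha$. By (6), this exception has total probability at most $C\theta\alpha$.

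Let $p_j$ be the Hermite truncation of $u_j$ to degree $k$, so that $\|p_j\|_2\le1$. By the chain rule and Lemma 16(a), the derivative tensors of $u_j$ of order at most $n$ have $L^2$ norm $O_{m,n}(\theta^{-n})$. The Hermite identity in the same lemma then gives

$$\|u_j-p_j\|_{1,2}=O_{m,n}\big(\theta^{-n}k^{-(n-1)/2}\big).$$

By (6),

$$\sum_j\mathbb E\big[|u_j-p_j|\mathbb 1_{S_A}\big]=O_{m,\kappa,n}\big(\alpha\,\theta^{-n-3}k^{-(n-1)/2}\big).$$

This is at most $\theta\alpha$ for our choice of $k$, which proves the claim.

**Claim 2.** *There is $\nu=\nu(m,\kappa)\in(0,1)$ such that, given a Boolean $g$ with $\mathbb P[g\ne h]\le\nu\alpha$, we can find $q'\in\mathcal P_m$ with $\|q'-q^*\|_2\le\alpha/2$. This takes $O_{m,\kappa}(\mathrm{poly}(d^m,1/\alpha))$ time and evaluations of $g$, up to the confidence factor.*

Fix $\tau\in(0,1)$ and put $A=1/\tau$. By subgradient descent, find a minimizer $\hat r$, up to $\tau^2\alpha$, of the convex function

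$$H(r)=\mathbb E\Big[\mathbb 1_{S_A}\big(\tau-(2g-1)(s+r)\big)_+\Big]$$

on the unit ball of $\mathcal P_m$.

We first bound $H(r^*)$. Where $g=h$, the integrand is at most $\tau\mathbb 1[|q^*|\le\tau\alpha]$. Elsewhere it is at most $3Aw\mathbb 1_{S_A}$. By (6) and the Cauchy–Schwarz inequality,

$$H(\hat r)\le H(r^*)+\tau^2\alpha\le C\alpha\big(\tau^2+A^{3/2}\sqrt\nu\big).$$

The integrand of $H(\hat r)$ is at least $\tau$ wherever $h_{q+\alpha\hat r}\ne g$ on $S_A$. Outside $S_A$, we apply (7) to both $\hat r$ and $r^*$. Altogether,

$$\mathbb P[h_{q+\alpha\hat r}\ne h]\le C\alpha\big(\tau+\tau^{-5/2}\sqrt\nu+\nu\big).$$

Choose $\tau$, and then $\nu$, so that this is at most $\alpha/(2\kappa)$. Let $q'$ be the normalization of $q+\alpha\hat r$, or the constant $-1$ if that polynomial is zero. Condition (C2) proves the claim.

**Completing the proof.** Choose $\theta$ proportional to $\gamma$ so that Claim 1 gives error at most $a=\gamma\nu\alpha/16$. If the round fails, then by (4) the function $g=\mathbb 1[f\ge1/2]$ satisfies

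$$\mathbb P[g\ne h]\le4\|f-h\|_2^2\le\nu\alpha .$$

Claim 2 then starts the next round with $\alpha/2$ in place of $\alpha$. By (4), failure also requires $\alpha>\Delta$. Hence one of the first $\lceil\log_2(1/\Delta)\rceil+1$ rounds succeeds.

Finally, take $n$ with $5/(n-1)\le\zeta$. Since $\gamma^{-2}=1+1/(2\rho)$, the running time is as stated. ∎

### A.3 Proof of Theorem 9

Write $h(x)=F(Ux)$. For a subspace $V$, let $\Pi_V$ be the orthogonal projection and write $x=x_V+x_\perp$. Let $E_V$ denote conditional expectation given $x_V$. Put $\sigma_V(u)=\|u-E_Vu\|_2$. This is a seminorm bounded by $\|u\|_2$.

A round starts with a subspace $V$ of dimension at most $K$, initially $\{0\}$. Let $\Sigma=U\Pi_{V^\perp}U^\top$. Then $v:=\sigma_V(h)^2$ equals $v(\Sigma)$.

Likewise, $e_k(\Sigma)$ is the average over $x_V$ of the $L^1$ distance from $h(x_V+\cdot)$ to the polynomials of degree at most $k$ on $V^\perp$. To see this, note that conditioning a polynomial on a linear image of its Gaussian argument increases neither its degree nor its distance to a function of that image. The distance therefore depends only on $Ux_V$ and the law of $Ux_\perp$.

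**Regression.** Partition $V$ into a fine grid on a large cube and one outer cell, and partition $\mathbb R^d$ according to $x_V$. Let a bar denote averaging over $x_V$ within its cell. By Lemma 16(b), for every $\theta\in(0,1)$,

$$\|h-\bar h\|_1\le2\Gamma\theta+(\text{diameter of a grid cell})/\theta+\mathbb P[\text{outer cell}].$$

Thus $(2K\Gamma/\Delta)^{O(K)}$ cells make $\|h-\bar h\|_1\le\Delta/32$.

Choose measurably polynomials $p(x_V,\cdot)$ with average error at most $e_k(\Sigma)+\Delta/32$, each with error at most 1. By Lemma 16(a), $\bar p$ is admissible. By Jensen's inequality,

$$\|\bar p-h\|_1\le e_k(\Sigma)+\Delta/16\le c\gamma v+\Delta/8.$$

Apply Lemma 14 with $a=c\gamma v$, and suppose that the round fails. With $b=\sqrt{cv}$, we obtain

$$v>\Delta,\qquad\|f-h\|_2\le2b,\qquad e_k(\Sigma)\le2cv. \tag{8}$$

We now use $f$ to find a better subspace. Let $\theta=c/k$, and let $T$ be the operator $T_\theta$ of Appendix C, acting on $x_\perp$ only.

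**Claim 1.** $\|h-Tf\|_2\le4b$.

Fix $x_V$. Let $\mu$ be the conditional mean of $h$, and let $p$ be a best approximating polynomial on $V^\perp$, with error $e$. For independent Gaussian $z,z'\in V^\perp$, put $z_t=z\cos t+z'\sin t$.

The map $t\mapsto p(z_t)-\mu$ is a trigonometric polynomial of degree at most $k$. By Lemma 16(c) and rotation invariance, $\mathbb E|\frac d{dt}p(z_t)|\le k\|p-\mu\|_1$ for every $t$. Hence

$$\mathbb E|h(x_V+z_\theta)-h(x_V+z)|\le2e+k\theta\big(e+2\mu(1-\mu)\big).$$

By (8), the average of the right side over $x_V$ is at most $8cv$. The average of the left side is $2\langle h,h-Th\rangle$, which is at least $2\|h-Th\|_2^2$. So $\|h-Th\|_2\le2b$. Since $T$ is a contraction, the claim follows from (8).

**Claim 2.** *We can find a subspace $W$ of dimension $O(Kk^2)$ with $\sigma_W(h)\le5b$.*

Let $u=Tf$ and $M=\mathbb E[\nabla_\perp u\,\nabla_\perp u^\top]$. Expanding in Hermite polynomials of $x_\perp$ gives

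$$\operatorname{tr}M\le\max_j\big(j\cos^{2j}\theta\big)\,\sigma_V(f)^2\le4v/\theta^2.$$

The gradient formula in Lemma 16(b) lets us estimate $M$ within $c\Delta/(4K)$ in operator norm from evaluations of $f$. Let $W$ be spanned by $V$ and the top $n=\lceil8K/(c\theta^2)\rceil$ eigenvectors of the estimate, or all of them if there are fewer. Every unit vector $w\perp W$ then satisfies

$$w^\top Mw\le\frac{4v}{\theta^2n}+\frac{c\Delta}{2K}\le\frac{cv}K .$$

Let $W'$ be the sum of $W$ and the row space of $U$. Its dimension exceeds that of $W$ by at most $K$. The Gaussian Poincaré inequality in these extra directions, together with Jensen's inequality, gives $\|E_{W'}u-E_Wu\|_2^2\le cv$. Since $h=E_{W'}h$,

$$\sigma_W(h)\le\|h-E_Wu\|_2\le\|E_{W'}(h-u)\|_2+b\le5b.$$

**Reducing the dimension.** Let $V_0$ be the projection of the row space of $U$ onto $W$. Then $\dim V_0\le K$ and $E_{V_0}h=E_Wh$.

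Suppose that $\|\Pi_{V'}-\Pi_{V_0}\|_{\rm op}\le\zeta$. On the $j$-th chaos, $E_{V'}$ acts as $\Pi_{V'}^{\otimes j}$, so $E_{V'}-E_{V_0}$ has norm at most $j\zeta$ there. Its norm is also at most 1. By Lemma 16(b), for every $l\ge1$,

$$\|E_{V'}h-E_{V_0}h\|_2\le l\zeta+(2\Gamma/\sqrt l)^{1/2}.$$

For suitable $l,1/\zeta=\mathrm{poly}(2\Gamma/\Delta)$, this is at most $\sqrt{c\Delta}\le b$.

Take a $\zeta$-net of the subspaces of $W$ of dimension at most $K$. It has $(2K\Gamma/\Delta)^{O(K^2k^2)}$ members, and one of them has $\sigma_{V'}(h)\le6b$, hence $\sigma_{V'}(f)\le8b$. Estimate $\sigma_{V'}(f)^2$ within $c\Delta/2$ for every member, and let $\hat V$ minimize the estimate. Then $\sigma_{\hat V}(f)\le9b$, and

$$\sigma_{\hat V}(h)^2\le(11b)^2\le v/4.$$

The next round uses $\hat V$. By (8), a round succeeds once $v\le\Delta$, which happens within $O(\log(2/\Delta))$ rounds. ∎

## Appendix B. Proofs of Structural Results

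### B.1 Proof of Theorem 6

**Lemma 15** *For all $m,\kappa_1$ and $\sigma\in(0,1]$ there are $\lambda>0$ and $\kappa$ with the following property in every dimension. Let $q\in\mathcal P_m$ have unit norm and satisfy (C1) with $\kappa_1$. Suppose that $\langle q,g\rangle\ge\sigma$ for a unit vector $g$ of the $m$-th chaos with $\mathbb Eg^4\le3+\lambda$. Then $q$ satisfies (C2) with $\kappa$.*

**Proof** Otherwise there are sequences $q_n,g_n$ as in the hypothesis, with $\mathbb Eg_n^4\to3$, and unit polynomials $q_n'$ such that

$$\|q_n'-q_n\|_2>n\,\mathbb P[h_{q_n'}\ne h_{q_n}]. \tag{9}$$

Write

$$q_n=\sigma_ng_n+w_n,\qquad q_n'=c_nq_n+\beta_nr_n,$$

where $w_n,r_n\perp g_n$, $\|r_n\|_2=1$, $\beta_n\ge0$ and $|c_n|\le1/\sigma$. Along a subsequence, $\sigma_n\to\sigma_\infty\ge\sigma$ and $(g_n,w_n,r_n)$ converges in law to some $(N,w,r)$.

For smooth compactly supported $\phi$, Gaussian integration by parts and Lemma 16(e) give

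$$\mathbb E[g_n\phi(g_n,w_n,r_n)]=\tfrac1m\mathbb E\big[\nabla g_n\cdot\nabla\big(\phi(g_n,w_n,r_n)\big)\big]=\mathbb E\,\partial_1\phi(g_n,w_n,r_n)+o(1).$$

By Stein's characterization, $N$ is standard normal and independent of $(w,r)$.

Hypercontractivity gives $\mathbb Er^2=1$. After negating $q_n,q_n',g_n$ if necessary, we may assume that $\mathbb P[r<-2t]>0$ for some $t>0$. Fix a Lipschitz function $\chi$ with $\mathbb 1_{(-\infty,-2t]}\le\chi\le\mathbb 1_{(-\infty,-t]}$, and put

$$D_n(a)=a^{-1}\,\mathbb E\big[\chi(r_n)\mathbb 1[0<q_n\le a]\big].$$

With $\varphi$ the standard normal density, independence gives

$$\lim_{a\downarrow0}\lim_{n\to\infty}D_n(a)=D_0:=\mathbb E\big[\chi(r)\varphi(w/\sigma_\infty)\big]/\sigma_\infty>0.$$

We need this bound uniformly in small $a$. Apply identity (11) of Appendix C to $q_n$, with $u=\chi(r_n)$ and $b_a(z)=\min\{1,z_+/a\}$. The function $uY-Z\cdot\nabla u$ in that identity is bounded in $L^2$, uniformly in $n$. For $a\le a_0$, the difference $b_a(q_n)-b_{a_0}(q_n)$ is bounded by 1 and supported on $\{0<q_n\le a_0\}$. This event has probability $O(a_0)$ by Lemma 17. The last term of (11) is at most

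$$\mathbb E\big[W^{-1/2}\mathbb 1[0<q_n\le a_0]\big]=O(\sqrt{a_0}).$$

Hence $|D_n(a)-D_n(a_0)|=O(\sqrt{a_0})$, uniformly in $n$ and $a\le a_0$. For some fixed $a_0$ and all large $n$, we conclude that

$$\mathbb P[r_n\le-t,\ 0<q_n\le a]\ge D_0a/2\qquad\text{for all }a\le a_0. \tag{10}$$

If $c_n\le0$, the two classifiers disagree on the event in (10) with $a=a_0$, while $\|q_n'-q_n\|_2\le2$.

If $c_n>0$, they disagree on that event with $a=\min\{a_0,t\sigma\beta_n\}$. In this case $|1-c_n|\le\beta_n$, so $\|q_n'-q_n\|_2\le2\min\{1,\beta_n\}$.

Both cases contradict (9) for large $n$. ∎

**Proof of Theorem 6** Let $q=q_0+\sigma(\xi\cdot x+g)$. For fixed $x$ and $g$, the gradient $\nabla q(x)$ is a translate of $\sigma\xi$. For $d\ge10$, Anderson's inequality gives

$$\mathbb E_\xi|\nabla q(x)|^{-8}\le\mathbb E|\sigma\xi|^{-8}=\frac{\sigma^{-8}d^4}{(d-2)(d-4)(d-6)(d-8)}\le27\sigma^{-8}.$$

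By Markov's inequality, $\mathbb E_x|\nabla q|^{-8}\le54/(\beta\sigma^8)$ with probability at least $1-\beta/2$. With probability tending to 1 as $d\to\infty$, uniformly in $q_0$, we also have $\|q\|_2\le4$ and $\langle q,g\rangle\ge\sigma/2$.

Let $D$ be the dimension of the $m$-th chaos, and put $S(x)=\sum_{|\nu|=m}H_\nu(x)^2$. Two terms of this sum are independent unless they share a variable. So $\mathbb ES^2=D^2(1+O_m(1/d))$, and

$$\mathbb E_g\mathbb E_xg^4=\frac{3\,\mathbb ES^2}{D(D+2)}\le3+O_m(1/d).$$

Since $\mathbb E_xg^4\ge3$ always holds, $\mathbb E_xg^4\to3$ in probability. Thus, for large $d$ and with probability at least $1-\beta$, the polynomial $q/\|q\|_2$ satisfies (C1) and the remaining hypotheses of Lemma 15, with $\sigma/8$ in place of $\sigma$. ∎

Taking $q_0=0$ gives a mean-zero polynomial in a fixed number of variables that satisfies the hypotheses of Lemma 15. These hypotheses survive adding variables and rotating. Hence, for $\kappa$ large in terms of $m$, the class $\mathcal H_{m,\kappa}$ contains $\mathcal H_F$ for a fixed nonconstant link $F$, as used in Corollary 12(c).

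### B.2 Proof of Proposition 11

Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma$, and work in its eigenbasis. We may assume that $\lambda_1>0$.

**Claim 1.** $v(\Sigma)\ge\iota\sqrt{\lambda_1}/(2\pi)$.

Let $N(t)$ be the probability that $F$ changes when its first coordinate $z_1$ is replaced by $z_1\cos t+z'\sin t$, with $z'$ an independent Gaussian. In terms of Hermite coefficients,

$$N(t)=2\sum_\nu\hat F_\nu^2(1-\cos^{\nu_1}t),\qquad v(\Sigma)=\sum_\nu\hat F_\nu^2\Big(1-\prod_i(1-\lambda_i)^{\nu_i}\Big).$$

Hence $v(\Sigma)\ge N(t)/2$ for $t=\arccos(1-\lambda_1)\ge\sqrt{\lambda_1}$. The function $N$ is nondecreasing on $[0,\pi/2]$. It is also subadditive by the union bound, as observed by Kindler and O'Donnell (2012). Therefore

$$\iota\le N(\pi/2)\le\lceil\pi/(2t)\rceil N(t)\le\pi N(t)/t,$$

which proves the claim.

**Claim 2.** *For smooth $u$ on $\mathbb R^K$ and $n\ge1$, some polynomial of degree at most $Kn$ is within $O(K/\sqrt n)\,\mathbb E|\nabla u|$ of $u$ in $L^1$.*

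Apply Lemma 16(d) to Lipschitz approximations of step functions. This gives polynomials $p_y$ of degree at most $n$, measurable in $y$, with

$$\|\mathbb 1[\cdot>y]-p_y\|_1\le\tau\varphi(y),\qquad\tau=O(1/\sqrt n).$$

In one variable, define

$$Bu(z)=\int u'(y)\big(\mathbb 1[z>y]-p_y(z)\big)\,dy.$$

Then $u-Bu$ is a polynomial of degree at most $n$, and $\|Bu\|_1\le\tau\|u'\|_1$. Let $B_i$ act on the $i$-th variable. For every set $S$ of variables, $\|\prod_{i\in S}B_iu\|_1\le\tau^{|S|}\|\partial_Su\|_1$.

Put $\theta=K\tau$. If $\theta\ge\pi/2$, the constant $\mathbb Eu$ proves the claim by Lemma 16(b). Otherwise take $p=\prod_i(I-B_i)T_\theta u$. The gradient formula in Lemma 16(b) gives $\|\partial_ST_\theta u\|_1\le\theta^{1-|S|}\|\partial_iu\|_1$ for any $i\in S$. Expanding the product,

$$\|u-p\|_1\le\theta\,\mathbb E|\nabla u|+\tau(1+\tau/\theta)^K\sum_i\|\partial_iu\|_1=O(K\tau)\,\mathbb E|\nabla u|.$$

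This proves the claim.

Apply Claim 2 in the variable $t$ to smooth approximations of $F_\Sigma$, and pass to the limit. We obtain $e_{Kn}(\Sigma)=O(K\Gamma\sqrt{\lambda_1/n})$. By Claim 1, this is at most $\gamma v(\Sigma)$ for all $\Sigma$ once $n$ is a sufficiently large multiple of $(K\Gamma/(\iota\gamma))^2$. ∎

## Appendix C. Auxiliary Lemmas

Let $u^{=j}$ be the projection of $u$ onto the $j$-th chaos. For $\theta\in(0,\pi/2]$, let

$$T_\theta u(x)=\mathbb E_zu(x\cos\theta+z\sin\theta)=\sum_j\cos^j\theta\;u^{=j}(x).$$

The first lemma collects known facts. For the Gaussian calculus, see Nourdin and Peccati (2012).

**Lemma 16**

*(a) A polynomial $p$ of degree at most $k$ satisfies $\|p\|_t\le(t-1)^{k/2}\|p\|_2$ for $t\ge2$, and $\|p\|_2\le3^k\|p\|_1$. Moreover,*

$$\mathbb E\|\nabla^lu\|_F^2=\sum_jj(j-1)\cdots(j-l+1)\|u^{=j}\|_2^2 .$$

*In particular, each moment of each derivative tensor of a unit polynomial in $\mathcal P_m$ is bounded independently of $d$.*

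*(b) We have*

$$\mathbb E|u(x)-u(x\cos\theta+z\sin\theta)|\le\theta\,\mathbb E|\nabla u|,\qquad\nabla T_\theta u(x)=\cot\theta\;\mathbb E_z[u(x\cos\theta+z\sin\theta)z].$$

*Consequently, if a Boolean $h$ has perimeter at most $\Gamma$, then $\|h-T_\theta h\|_1\le\Gamma\theta$, the function $T_\theta h$ is $1/\theta$-Lipschitz, and $\sum_{j>l}\|h^{=j}\|_2^2\le2\Gamma/\sqrt l$.*

*(c) (Bernstein's inequality; Zygmund, 1959, Chapter X.) A trigonometric polynomial $p$ of degree at most $k$ satisfies $\int_0^{2\pi}|p'|\le k\int_0^{2\pi}|p|$.*

*(d) (Freud's theorem; Lubinsky, 2007, Theorem 3.1.) For absolutely continuous $u$ on $\mathbb R$, $\inf_{\deg p\le n}\|u-p\|_1\le Cn^{-1/2}\|u'\|_1$, where $C$ is absolute.*

*(e) A unit vector $g$ of the $m$-th chaos has $\mathbb Eg^4\ge3$. If such vectors satisfy $\mathbb Eg_n^4\to3$, and $r_n\in\mathcal P_m$ are bounded in $L^2$, then*

$$\|\nabla g_n\cdot\nabla r_n-m\langle g_n,r_n\rangle\|_2\to0.$$

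Part (e) follows from the fourth moment theorem of Nualart and Peccati (2005). It states that the contractions $A_n\otimes_sA_n$, $1\le s<m$, of the coefficient tensor of $g_n$ tend to zero. By the product formula, the nonconstant part of $\nabla g_n\cdot\nabla r_n$ is a bounded combination of terms with tensors $A_n\otimes_sR$, where $1\le s<m$ and $R$ is a coefficient tensor of $r_n$. These satisfy $\|A_n\otimes_sR\|^2\le\|A_n\otimes_{m-s}A_n\|\,\|R\|^2$.

The second lemma uses the integration by parts by which Malliavin calculus bounds densities.

**Lemma 17 (Thin Shells)** *Let $q\in\mathcal P_m$ have unit norm and satisfy (C1). Let $w\ge1$ be a polynomial of degree at most $2m$ with $\mathbb Ew\le3$. For all $a>0$ and all $u$ with $\|u\|_{1,2}<\infty$,*

$$\mathbb E\big[|u|\,w^2\,\mathbb 1[|q|\le aw]\big]\le C(m,\kappa)\,a\,\|u\|_{1,2}.$$

**Proof** Put

$$W=q^2+|\nabla q|^2,\qquad Z=\nabla q/W,\qquad Y=x\cdot Z-\operatorname{div}Z.$$

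Let $\mathcal Lq=x\cdot\nabla q-\operatorname{div}\nabla q=\sum_jjq^{=j}$. Differentiation gives

$$|Z|\le W^{-1/2},\qquad|Y|\le\big(|\mathcal Lq|+2|q|+2\|\nabla^2q\|_F\big)/W.$$

By (C1), Lemma 16(a) and Hölder's inequality, $\|Z\|_8\le C$ and $\|Y\|_3\le C$.

Since $Z\cdot\nabla q=1-q^2/W$, Gaussian integration by parts gives, for every bounded piecewise linear $b$ and every $u$ with $u,\nabla u\in L^{3/2}$,

$$\mathbb E[u\,b'(q)]=\mathbb E\big[b(q)(uY-Z\cdot\nabla u)\big]+\mathbb E\big[u\,b'(q)\,q^2/W\big]. \tag{11}$$

To justify this, replace $W$ by $W+t$ in the definition of $Z$ and let $t\downarrow0$. The bounds above provide domination.

Apply (11) to $|u|$, with $b(z)$ equal to $z/a$ clipped to $[-1,1]$. Then $b'(q)q^2/W\le W^{-1/2}$, so

$$\mathbb E\big[|u|\mathbb 1[|q|\le a]\big]\le Ca\big(\|u\|_{3/2}+\|\nabla u\|_{3/2}\big).$$

Replacing $u$ by $uw^4$ and using Hölder's inequality gives

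$$\mathbb E\big[|u|w^4\mathbb 1[|q|\le a]\big]\le Ca\|u\|_{1,2}.$$

Finally, split according to $2^j\le w<2^{j+1}$:

$$\mathbb E\big[|u|w^2\mathbb 1[|q|\le aw]\big]\le\sum_{j\ge0}4^{-j}\,\mathbb E\big[|u|w^4\mathbb 1[|q|\le2^{j+1}a]\big]\le4Ca\|u\|_{1,2}.$$

∎
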